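# Minimax Tradeoff between Samples and Rounds for Turn-based Stochastic Game with a Suboptimality Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

Cui and Yang showed that $\widetilde O(SAH^3/\Delta^2)$ simulator calls, spread evenly over the state-action pairs, recover the exact Nash equilibrium of a turn-based stochastic game (TBSG) with $S$ states, $A$ actions, effective horizon $H$ and suboptimality gap $\Delta$. We ask how much can be saved by sampling in $R$ adaptive rounds. When there are enough states and $R\Delta$ is at most a small multiple of $H$, the minimax sample complexity is
$$\widetilde\Theta\left(\frac{SH^2}{\Delta^2}\Big(H+A+\frac{AH}{R^2}\Big)\right).$$
Thus their bound is tight for one round. Adaptivity improves it by a factor $\min\{A,H\}$, and the full improvement takes $\widetilde\Theta(\sqrt{\min\{A,H\}})$ rounds. We also determine the tradeoff for a single player, where $O(\log\log H)$ rounds suffice. An opponent therefore costs almost no extra samples, but polynomially many extra rounds. The algorithm replaces all but one action at each state by an absorbing action, whose payoff is set by the runner-up.

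## 1 Introduction

For learning an $\epsilon$-optimal strategy from a generative model, sampling every state-action pair equally is minimax optimal up to logarithms. This holds for Markov decision processes (MDPs) (Azar et al., 2013; Agarwal et al., 2020; Li et al., 2020) and for two-player zero-sum TBSGs (Sidford et al., 2020; Cui and Yang, 2020). The rate is $\widetilde\Theta(SAH^3/\epsilon^2)$ in both models, where $H=(1-\gamma)^{-1}$.

Cui and Yang also studied TBSGs in which the equilibrium action at every state beats the others by $\Delta$. They proved that a plug-in solver recovers the equilibrium exactly from $\widetilde O(SAH^3/\Delta^2)$ samples. To our knowledge this remains the best bound for the problem.

For this task, uniform sampling looks wasteful. An error at an equilibrium action accumulates over $H$ steps, whereas any other action only has to lose one comparison. A learner would like to concentrate on the equilibrium actions, but those are what it is trying to find. This suggests our question:

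> How many samples does exact recovery need if the learner may look at its data and reallocate only a limited number of times?

The table gives the answer up to logarithmic factors. The parameter ranges are stated in the theorems.

| Setting | Samples, in units of $SH^2/\Delta^2$ | Rounds to reach $H+A$ |
|---|---|---|
| TBSG, one round (Cui and Yang) | at most $AH$ | n/a |
| MDP, $R$ rounds (Theorem 1) | $H+AH^{1/(2^R-1)}$ | $O(\log\log H)$ |
| TBSG, $R$ rounds (Theorems 2, 3) | $H+A+AH/R^2$ | $\widetilde\Theta(\sqrt{\min\{A,H\}})$ |

The last row is the main result. For the upper bound, we turn absorbing games, which Cui and Yang use for analysis, into an algorithm. At each state we keep the currently leading action. All the others become one absorbing action, which pays the estimated value of the runner-up shifted by $\Delta/2$. Solving this game reduces the value error by a constant fraction of $\Delta$, *even if the leaders are wrong*. Only the leaders need many samples.

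The lower bound shows that this slow additive progress is unavoidable. Two players can pass a hidden pointer from one layer of states to the next while using up only $O(\Delta)$ of the value range per layer. The learner must follow the pointers one round at a time, or pay to examine a constant fraction of all actions. In an MDP, convexity allows much faster progress: an error of $L\Delta$ falls to $\sqrt L\,\Delta$ in one round.

## 2 Preliminary

**Turn-based Stochastic Game.** A TBSG has $S$ states, each owned by Max or Min, and $A\ge2$ actions at each state. Rewards $r(s,a)$ lie in $[0,1]$, the transition kernel is $P$, and the discount factor is $\gamma=1-1/H$. A transition may lead to a state of either player. An MDP is a TBSG in which Max owns every state.

For a list of numbers, $\mathrm{best}_s$ and $\mathrm{second}_s$ denote the largest and second largest entries if Max owns $s$, counted with multiplicity. If Min owns $s$, they denote the smallest and second smallest. Both are monotone and 1-Lipschitz in the sup norm. The equilibrium values are the unique solution of (Shapley, 1953)
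$$Q^*=r+\gamma PV^*,\qquad V^*(s)=\mathrm{best}_s\,Q^*(s,\cdot).$$

**Suboptimality Gap.** The game has gap $\Delta>0$ if
$$|V^*(s)-\mathrm{second}_s\,Q^*(s,\cdot)|\ge\Delta\quad\text{for all }s.$$
The equilibrium action $\pi^*(s)$ is then unique. Always $\Delta\le H$. In an MDP we have $\Delta\le1$, because $Q^*(s,\cdot)\ge\gamma V^*(s)$ at a state minimizing $V^*$.

**Generative Model and Rounds.** The learner knows $r$, $\gamma$, $\Delta$ and the owners, but not $P$. In each round it chooses how many samples to request from each $P(\cdot|s,a)$, and then receives them all.

Let $N^*_{\rm game}(R)$ be the least $N$ for which some $R$-round algorithm always draws at most $N$ samples and outputs $\pi^*$ with probability at least $3/4$ on every TBSG with parameters $S,A,H,\Delta$. Define $N^*_{\rm MDP}(R)$ in the same way.

**Notations.** We write $\|\cdot\|$ for the sup norm. Scalar functions and inequalities apply to vectors entrywise. The letters $c$ and $C$ denote sufficiently small and sufficiently large absolute constants. The symbols $\widetilde O$ and $\widetilde\Theta$ hide logarithms of $S,A,H,1/\Delta$. We often use the *comparison principle*: if $F$ is a monotone contraction and $FY\le Y$, then the fixed point of $F$ is at most $Y$. The same holds with the inequalities reversed.

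---

**Algorithm 1: Solving TBSG via Runner-up Absorbing Games**

Set $K=\min\{R,\lceil2H/\Delta\rceil\}$ and $\iota=\log(4SAK/\delta)$. All batches are fresh, and their sizes are rounded up.

*First round.*

1. If $K\Delta\ge2H$, set $v_K\equiv H/2$. Otherwise draw $512H^3\iota/(K\Delta)^2$ samples per pair, and let $v_K$ be the value of the empirical TBSG.
2. Form an empirical kernel $\widetilde P$ from $128H^2\iota/\Delta^2$ samples per pair. Set $q_K=r+\gamma\widetilde Pv_K$.

*One further round for each $k=K,K-1,\dots,2$.*

3. Let $b(s)$ attain $\mathrm{best}_s\,q_k(s,\cdot)$. Set $u(s)=\mathrm{second}_s\,q_k(s,\cdot)\pm\Delta/2$, with $+$ for Max and $-$ for Min.
4. Form $\widehat P(s,b(s))$ from $512H^3\iota/((k-1)\Delta^2)$ samples per state. Solve the two-action game
$$\hat v(s)=\mathrm{best}_s\big\{r(s,b(s))+\gamma\widehat P(s,b(s))\hat v,\ u(s)\big\}.$$
5. Let $v_{k-1}$ be $\hat v$ clipped to $[v_k-\Delta/4,\ v_k+\Delta/4]$.
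6. Form $\widetilde P_k$ from $32K\iota$ samples per pair. Set $q_{k-1}=q_k+\gamma\widetilde P_k(v_{k-1}-v_k)$.

*Output* the actions attaining $\mathrm{best}_s\,q_1(s,\cdot)$.

---

## 3 Technical Lemmas

This section collects the tools shared by the two models. All proofs are in the appendix.

For $\alpha>0$ and $0<\rho\le H/4$, define on $I=[-2H,2H]$
$$f_\pm(x)=x\pm\Big(\alpha+\rho-\frac{\rho x^2}{4H^2}\Big).$$
These functions have slopes in $[3/4,5/4]$ and satisfy $\alpha\le\pm(f_\pm(x)-x)\le\alpha+\rho$. Their curvature cancels the variance term in Bernstein's inequality. This gives a one-step form of the total variance argument of Azar et al. (2013).

**Lemma 1.** *Fix $W\in I^S$, a number $|r|\le1$ and a sign. Let $\hat p$ be the empirical distribution of $n$ samples from $p$. With probability at least $1-e^{-\iota}$,*
$$\pm\big[r+\gamma\hat pf_\pm(W)-f_\pm(r+\gamma pW)\big]\le\frac{8H^2\iota}{\rho n}-\frac\alpha H .$$

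**Definition 1 (Absorbing game).** In an absorbing game, each state has a nonempty set of ordinary actions. It may also have an absorbing action, which ends play with payoff $z(s)$.

**Lemma 2.** *Consider an absorbing game with value $V$, payoffs $z(s)\in I$, and $\ell$ ordinary state-action pairs. Replace each transition by an empirical one from $n\ge8H^3\iota/(\alpha\rho)$ samples, and replace $z$ by any $u$ with $\|u-z\|\le\alpha$. With probability at least $1-2\ell e^{-\iota}$, the new value satisfies $\|\widehat V-V\|\le\alpha+\rho$.*

The cost here is $1/(\alpha\rho)$ rather than $1/\rho^2$. This is why the costs of Step 4 add up to a harmonic sum.

The lower bounds hide chains of pointers in the transitions.

**Definition 2 (Chain family).** An $(M,J,d,\kappa)$-chain family is a family of games with common states, owners and rewards. It is indexed by a start $\theta^m_1\in[A]$ and permutations $T^m_1,\dots,T^m_J$ of $[A]$ for each chain $m\in[M]$. Put $\theta^m_{j+1}=T^m_j(\theta^m_j)$. We require:

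1. Each *entry* $(m,j,a)$ has its own $d$ state-action pairs. The transition of each such pair is one of two fixed distributions, with KL divergence at most $\kappa$, selected by $T^m_j(a)$.
2. All other transitions depend only on the starts.
3. Each chain has a fixed state whose equilibrium action is $\theta^m_{J+1}$.

**Lemma 3.** *Let $A\ge4$ and $J\ge R$. An $R$-round algorithm that outputs $\pi^*$ with probability at least $3/4$ on every member of a chain family needs*
$$N\ge\frac{MA(J-R+1)^3}{2048\,J^2d^2\kappa}.$$

**Lemma 4.** *Let $H\ge2$ and $S\ge4$. For every $R$, we have $N^*_{\rm game}(R)\ge cSH^2(H+A)/\Delta^2$ if $\Delta\le cH$. The same bound holds for $N^*_{\rm MDP}(R)$ if $\Delta\le c$.*

## 4 Warm up: Rounds in MDP

In an MDP we measure progress by how good the current policy is as a choice of where to sample.

**Definition 3 (Guide).** A policy $b$ is an $\epsilon$-guide if some $U\le V^*+\epsilon$ satisfies
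$$r(s,a)+\gamma P(s,a)U\le U(s)-\tfrac\Delta4\mathbf 1[a\ne b(s)]\quad\text{for all }s,a.$$

By comparison, such a $U$ is at least $V^*$. Every policy is an $H\Delta/4$-guide, with $U=V^*+H\Delta/4$. Taking $a=\pi^*(s)$ shows that an $\epsilon$-guide with $\epsilon<\Delta/4$ equals $\pi^*$.

**Lemma 5.** *Let $\Delta/8\le\epsilon'\le\epsilon\le H/4$. Given an $\epsilon$-guide, one round with*
$$O\left(\frac{SH^3\iota}{\epsilon'^2}+\frac{SAH^2\epsilon\,\iota}{\epsilon'^2\Delta}\right)$$
*samples produces an $\epsilon'$-guide with probability at least $1-800SAH^2\Delta^{-1}e^{-\iota}$.*

The proof averages two supersolutions of the Bellman equation. This step uses convexity and has no analogue for two players. The next lemma shows that the resulting square-root progress is the best possible.

**Lemma 6.** *Let $\Delta\le c$, $S\ge CR\log^2A$ and $\Lambda:=(H/2)^{1/(2^R-1)}\ge32$. There is a chain family of MDPs with gap $\Delta$ and*
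$$J=R,\qquad d=O(\log A),\qquad M=\Omega\big(S/(Rd)\big),\qquad\kappa=O\big(\Delta^2/(\Lambda H^2)\big).$$

**Theorem 1.** *In an MDP with gap $\Delta$, $R$ rounds and*
$$CR\,\frac{SH^2}{\Delta^2}\Big(H+AH^{1/(2^R-1)}\Big)\log\frac{SAHR}{\Delta\delta}$$
*samples suffice to output $\pi^*$ with probability at least $1-\delta$. Conversely, if $H\ge2$, $\Delta\le c$ and $S\ge CR\log^2A$, then*
$$N^*_{\rm MDP}(R)\ge c\,\frac{SH^2}{\Delta^2}\Big(H+A+\frac{AH^{1/(2^R-1)}}{R^3\log^3A}\Big).$$

At $R=\lceil\log_2\log_2(4H)\rceil$ we have $H^{1/(2^R-1)}\le2$, so further rounds can be left unused. The two bounds therefore agree up to logarithms.

## 5 Rounds in TBSG

### 5.1 Runner-up Absorbing Technique

Suppose that $Q^*$ is known to accuracy $\xi\gg\Delta$, and consider a Max state. If the leading action is wrong, then $V^*(s)$ is at most the runner-up's estimate plus $\xi$. In every case, the gap forces $V^*(s)$ to be at least that estimate minus $\xi$, *plus $\Delta$*. So whenever the leader is wrong, $V^*(s)$ lies in a known interval of length $2\xi-\Delta$. The absorbing payoff $u(s)$ is its midpoint.

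**Lemma 7.** *Let the game have gap $\Delta$, and let $\|q-Q^*\|\le\xi$ with $\Delta/2\le\xi\le H$. Define $b$ and $u$ from $q$ as in Step 3. Then some $z\in I^S$ satisfies $\|z-u\|\le\xi-\Delta/2$ and*
$$V^*(s)=\mathrm{best}_s\big\{r(s,b(s))+\gamma P(s,b(s))V^*,\ z(s)\big\}\quad\text{for all }s.$$

Thus $V^*$ is exactly the value of an absorbing game with only $S$ ordinary pairs, whose payoffs are known more accurately than $Q^*$. Lemma 2 passes this gain to the value. Steps 5 and 6 then update all $SA$ action values cheaply, by the truncated recursive variance reduction of Jin et al. (2024).

**Theorem 2.** *For every TBSG with gap $\Delta\in(0,H]$ and every $R\ge1$, Algorithm 1 outputs $\pi^*$ with probability at least $1-\delta$. It uses at most $R$ rounds and*
$$C\,\frac{SH^2}{\Delta^2}\Big(H\log(2R)+A+\frac{AH}{R^2}\Big)\log\frac{SAR}{\delta}$$
*samples. The term $AH/R^2$ can be omitted if $R\ge2H/\Delta$.*

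There is no burn-in term. For example, when $\Delta$ is a constant fraction of $H$, constantly many rounds and $\widetilde O(SA+SH)$ samples suffice. The one-round bound in this case is $\widetilde O(SAH)$.

### 5.2 Minimax Sample Complexity

In the hard games, each action of Max enters a cycle through states of Min, who may leave for the previous layer. That layer has values slightly more extreme than the current one. Its signs are arranged so that Min is willing to stay only when Max plays one particular action. Play then cycles for about $H$ steps, which amplifies a tiny bias in that action's transition. These biases set the signs of the current layer, and so select the action in the next one.

**Lemma 8.** *Let $R\le H/1024$, $R\Delta\le H/4096$ and $S\ge CR\log^2A$. There is a chain family of TBSGs with gap $\Delta$ and*
$$J=2R,\qquad d=O(\log A),\qquad M=\Omega\big(S/(Rd^2)\big),\qquad\kappa=O\big(R^2\Delta^2/H^3\big).$$

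**Theorem 3.** *If $H\ge2$, $R\Delta\le cH$ and $S\ge CR\log^2A$, then*
$$N^*_{\rm game}(R)\ge c\,\frac{SH^2}{\Delta^2}\Big(H+A+\frac{AH}{R^2\log^4A}\Big).$$

This matches Theorem 2 up to logarithms. In particular, suppose $\Delta\le c\sqrt H$ and $S\ge C\sqrt H\log^2A$. Then $\lceil\sqrt{\min\{A,H\}}\rceil$ rounds attain the fully adaptive optimum $\widetilde\Theta(SH^2(H+A)/\Delta^2)$. Conversely, for $L\ge1$, an algorithm using at most $L\cdot SH^2(H+A)/\Delta^2$ samples needs
$$R\ge\frac{c}{\log^2A}\sqrt{\frac{\min\{A,H\}}{L}}.$$

## 6 Related Literature

**TBSG.** Sidford et al. (2020) obtained the minimax rate for $\epsilon$-equilibria with $\epsilon\le1$. The closest work is Cui and Yang (2020), who covered all $\epsilon$ and proved the gap-dependent bound that is the case $R=1$ of Theorem 2. Their absorbing games follow Agarwal et al. (2020) and remove the dependence on one transition. We use that leave-one-out idea in Lemma 5. Our absorbing games modify every state at once and are stopping games in the sense of Dynkin (1969).

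**Suboptimality Gap.** For MDPs, Zanette et al. (2019) showed that suboptimal actions need a milder horizon dependence than optimal ones. Their algorithm begins with order $S^2AH^2$ samples. The bound of Al Marjani and Proutiere (2021) implies the rate $SH^2(H+A)\Delta^{-2}\log(1/\delta)$ as $\delta\to0$. The fully adaptive MDP rate is thus implicit in earlier work, and the contribution of Theorem 1 is the dependence on $R$. Those two results are instance-specific and do not require $\Delta$, but neither treats games. Bellman operators that enlarge action gaps, like the one in our proof of Lemma 5, were studied by Bellemare et al. (2016).

**Limited Adaptivity.** Tradeoffs between rounds and samples are well studied in bandits (Perchet et al., 2016; Agarwal et al., 2017). The doubly exponential schedule of Section 4 is familiar from the first of these papers. Qiao and Wang (2024) study batched regret in episodic Markov games, and Johnson et al. (2023) prove round lower bounds under linear function approximation. Our setting involves neither exploration nor function approximation. Pointer chasing is a classical source of round lower bounds (Nisan and Wigderson, 1993).

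## 7 Conclusion

We determined, up to logarithms, how the cost of exact equilibrium recovery depends on the number of sampling rounds. TBSGs and MDPs have the same cost with one round and with unlimited rounds, but differ polynomially in between. The algorithms take $\Delta$ as input. We have not determined the exact logarithmic factors, the tradeoff when $S<CR\log^2A$, or, for large gaps, the transition within the window $cH/\Delta<R<2H/\Delta$.

## Appendix A: Technical Lemmas

**Proof of Lemma 1.** Since $f_-(x)=-f_+(-x)$, it suffices to treat $f=f_+$. Put $\lambda=\rho/(4H^2)\le1/(16H)$. For $s'\sim p$, the variable $X=f(W(s'))-pf(W)$ satisfies $|X|\le5H$ and $\mathrm{Var}\,X\le2\,\mathrm{Var}_pW$.

Since $e^y\le1+y+y^2$ for $y\le1$, we have $\mathbb Ee^{\lambda X/2}\le\exp(\lambda^2\mathrm{Var}_pW/2)$. By Chernoff's bound, with probability at least $1-e^{-\iota}$,
$$\hat pf(W)\le pf(W)+\lambda\mathrm{Var}_pW+\frac{2\iota}{\lambda n}=f(pW)+\frac{8H^2\iota}{\rho n}.$$
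Convexity gives $(r+\gamma x)^2\le Hr^2+\gamma x^2$. Hence
$$r+\gamma f(x)-f(r+\gamma x)=-\frac{\alpha+\rho}H+\lambda\big[(r+\gamma x)^2-\gamma x^2\big]\le-\frac\alpha H.$$
Take $x=pW$ and combine the two displays. ∎

**Proof of Lemma 2.** Let $F$ and $\widehat F$ be the true and empirical Bellman operators. Since $F$ preserves $I^S$, we have $V\in I^S$. By Lemma 1, with the stated probability every ordinary pair satisfies
$$r+\gamma\widehat Pf_+(V)\le f_+(r+\gamma PV),$$
as well as the reverse inequality for $f_-$. Also $f_-(z)\le u\le f_+(z)$.

Increasing functions commute with maximum and minimum. So $\widehat Ff_+(V)\le f_+(FV)=f_+(V)$, and likewise $\widehat Ff_-(V)\ge f_-(V)$. By comparison, $f_-(V)\le\widehat V\le f_+(V)$. ∎

**Proof of Lemma 3.** Draw all starts and permutations independently and uniformly. Put $D=J-R+1$. Let $n\ge0$ be the largest integer with $d\sqrt{n\kappa/2}\le D/(16J)$, so that
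$$n+1>\frac{D^2}{128J^2d^2\kappa}.\tag{1}$$

*Coupling.* For each pair belonging to an entry, generate in advance one i.i.d. sequence from each of its two distributions, with the first $n$ terms maximally coupled as a block. The simulator reads from the sequence selected by the game. For every other pair, generate one sequence for each choice of the starts. All these sequences are independent of the game.

Call an entry *leaky* if the coupling fails for one of its pairs. By Pinsker's inequality and a union bound, this has probability at most $D/(16J)$. Call an entry *heavy* once more than $n$ samples in total have been requested from its pairs.

*Opening entries.* After the requests of a round are made, open all leaky and heavy entries. Then, for each permutation with more than half of its entries open, open the rest. Opening $(m,j,a)$ reveals $T^m_j(a)$. The total number $Z$ of opened entries satisfies
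$$\mathbb EZ\le2\Big(\frac{MAD}{16}+\frac N{n+1}\Big).\tag{2}$$

Let $\mathcal F_0$ be generated by all the sequences and the algorithm's coins. For $t\ge1$, let $\mathcal F_t$ also contain the starts and the values opened in rounds $1,\dots,t$. Samples from unopened entries agree under the coupling. By induction, the observations through round $t$ are $\mathcal F_t$-measurable, and the set opened in round $t$ is $\mathcal F_{t-1}$-measurable. Consequently, given $\mathcal F_t$, the permutations are independent and uniform subject to their opened values.

*Hidden pointers.* Say that $\theta^m_j$ is *hidden* at time $t$ if $t=0$, or if some entry $(m,i,\theta^m_i)$ with $i<j$ is unopened after round $t$. This event belongs to $\mathcal F_t$. On it,
$$\Pr(\theta^m_j=a\mid\mathcal F_t)\le2/A\quad\text{for every }a.\tag{3}$$
This is clear for $t=0$. Otherwise take the first such $i$. Both $i$ and $\theta_i^m$ are $\mathcal F_t$-measurable. At least $A/2$ entries of $T^m_i$ are unopened, so $\theta^m_{i+1}$ is conditionally uniform on at least $A/2$ values. Applying conditionally independent permutations cannot increase the largest point mass. This proves (3).

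*Counting.* Let $E$ be the event that all $MJ$ path entries $(m,j,\theta^m_j)$ are open after round $R$. Outside $E$, some $\theta^m_{J+1}$ is hidden, so the output is correct with conditional probability at most $2/A\le1/2$. Success probability $3/4$ therefore forces $\Pr(E)\ge1/2$.

Call a path entry *lucky* if it is opened in a round $t$ and its pointer $\theta^m_j$ is hidden at time $t-1$. Summing (3) over all openings bounds the expected number of lucky entries by $2\mathbb EZ/A$.

Every path entry opened in round 1 is lucky. Among the path entries of one chain opened in a later round, all but possibly the first are lucky. So on $E$ each chain has at least $J-(R-1)=D$ lucky entries. Thus $\mathbb EZ\ge MAD/4$. By (2), $N\ge MAD(n+1)/16$, and (1) finishes the proof. ∎

**Conventions for hard instances.** Assume $\gamma\ge1/2$ and $\Delta\le H/8$. There is a Max state $\top$ with reward 1 and a Min state $\bot$ with reward 0. Each has one self-loop action. All other states, called *inner*, have reward $1/2$.

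To *toss a coin of mean $\mu$* is to move to $\top$ with probability $(1+\mu)/2$ and to $\bot$ otherwise. All coins will have $|\mu|\le1/4$. Unspecified actions are *padding*: they move to $\bot$ from a Max state and to $\top$ from a Min state. Unused states belong to Max and have one specified action, which tosses a fair coin.

Normalize values by $w=2V^*/H-1$. Then $w(\top)=1$ and $w(\bot)=-1$, and both states have gap $H-1\ge\Delta$. An action at an inner state has normalized value $\gamma P(s,a)w$. Inner states have $|w|\le1/4$, so padding loses by at least $1/4$. The game thus has gap $\Delta$ provided that the best specified action at each inner state beats the other specified actions by $2\Delta/H$ in these units.

Suppose two transitions differ only in the mean of a coin tossed with probability $p$. Bounding KL by $\chi^2$ gives
$$\mathrm{KL}\le2p(\mu-\mu')^2.\tag{4}$$

If $\bot$ is the only Min state, the game *converts to an MDP*. Replace $r$ by $(1+r)/2$, give $\bot$ to Max, and turn its padding into self-loops with reward 0. The values become $(H+V^*)/2$, and $\pi^*$ is unchanged. A game with gap $2\Delta\le1$ becomes an MDP with gap $\Delta$.

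**Proof of Lemma 4.** Suppose two games with gap $\Delta$ differ at one pair and have different equilibria. By the chain rule for KL and data processing, the expected number of samples from that pair in the first game is at least $\mathrm{kl}(3/4,1/4)/\mathrm{KL}\ge1/(2\,\mathrm{KL})$.

First let Max own all inner states. Action 1 tosses a coin of mean $4\Delta/H$, and the other actions toss fair coins. Raising any one of these fair coins to mean $8\Delta/H$ preserves the gap and changes $\pi^*$. By (4), each of $(S-2)(A-1)$ pairs needs $\Omega(H^2/\Delta^2)$ samples in expectation.

Next take $\lfloor(S-2)/2\rfloor$ copies of two Max states $x,y$. The specified action at $y$ stays with probability $\gamma$ and otherwise tosses a coin of mean $\mu=12\Delta/H$. So $w(y)=\gamma\mu/(1+\gamma)$. At $x$, one action moves to $y$ and another tosses a fair coin. Their values differ by $\gamma^2\mu/(1+\gamma)\ge2\Delta/H$. Negating $\mu$ in one copy preserves the gap and changes $\pi^*$. By (4), each copy needs $\Omega(H^3/\Delta^2)$ samples in expectation.

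Both constructions convert to MDPs. ∎

## Appendix B: Rounds in MDP

**Proof of Lemma 5.** Let $b$ be the given guide, and fix its witness $U$ before sampling. Set
$$\alpha=\rho=\frac{\epsilon'}8,\qquad\tau=\frac{\epsilon'}{8\epsilon}\le\frac18,\qquad\eta=\frac{\tau\Delta}8.$$
Form $\widehat P$ from $\lceil16H^3\iota/\alpha^2\rceil$ samples at each $(s,b(s))$ and $\lceil8H^2\iota/(\alpha\eta)\rceil$ samples at every other pair. This is within the stated budget. Write $\mathbf 1_{\ne b}$ for $\mathbf 1[a\ne b(s)]$. At every pair, the right side of Lemma 1 is at most
$$\eta\mathbf 1_{\ne b}-\alpha/(2H).\tag{5}$$

Define
$$(\widehat Fv)(s)=\max\big\{\mathrm{best}_s\,q(s,\cdot),\ \mathrm{second}_s\,q(s,\cdot)+\Delta/2\big\},\qquad q=r+\gamma\widehat Pv.$$
This is a monotone $\gamma$-contraction, and it preserves $[0,3H/2]^S$ because $\Delta\le1$. Let $v$ be its fixed point. Output a policy $b'$ that is greedy for $r+\gamma\widehat Pv$. Then every pair $(s,a)$ satisfies
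$$r+\gamma\widehat Pv\le v(s)-\tfrac\Delta2\mathbf 1_{\ne b'}.\tag{6}$$

*Upper bound on $v$.* The fixed vector $W=(1-\tau)V^*+\tau U\in I^S$ satisfies
$$r+\gamma PW\le W(s)-\tfrac78\Delta\mathbf 1_{\ne\pi^*}-\tfrac{\tau\Delta}4\mathbf 1_{\ne b}.$$
Apply Lemma 1 to $W$ at every pair. Since $f_+$ has slope at least $3/4$ and $\eta\le3\tau\Delta/16$, (5) gives
$$r+\gamma\widehat Pf_+(W)\le f_+(W(s))-\tfrac\Delta2\mathbf 1_{\ne\pi^*}.$$
Hence $\widehat Ff_+(W)\le f_+(W)$, and so $v\le f_+(W)\le V^*+3\epsilon'/8$.

*Transfer to the true kernel.* Note that $[0,3H/2]\subset f_-(I)$. For a state $s$ and $z\in[0,3H/2]$, let $v^{s,z}$ be the fixed point of $\widehat F$ with its coordinate $s$ replaced by the constant $z$. This vector is independent of the samples at $s$. It is 1-Lipschitz in $z$, and $v^{s,v(s)}=v$.

Apply Lemma 1 with the minus sign to $f_-^{-1}(v^{s,z})$, at every action of $s$ and for every $z$ in a grid of mesh $\alpha/(8H)$. The map
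$$y\mapsto f_-\big(r+\gamma Pf_-^{-1}(y)\big)-r-\gamma\widehat Py$$
is 4-Lipschitz. Rounding $v(s)$ to the grid therefore costs at most $\alpha/(2H)$, which (5) absorbs. With $Y=f_-^{-1}(v)$, inequality (6) now gives
$$f_-(r+\gamma PY)\le f_-(Y(s))-\tfrac\Delta2\mathbf 1_{\ne b'}+\eta\mathbf 1_{\ne b}.$$
By the slope bounds,
$$r+\gamma PY\le Y(s)-\tfrac25\Delta\mathbf 1_{\ne b'}+\tfrac43\eta\mathbf 1_{\ne b}.$$

*The new witness.* Set $U'=(1-\tau)Y+\tau U$. Since $\frac43\eta\le\tau\Delta/4$ and $\frac78\cdot\frac25\ge\frac14$, we get $r+\gamma PU'\le U'(s)-\frac\Delta4\mathbf 1_{\ne b'}$. Also $Y\le v+2\alpha$, so $U'\le V^*+5\epsilon'/8+\tau\epsilon\le V^*+\epsilon'$.

The grid has at most $768H^2/\Delta+1$ points, and a union bound gives the stated probability. ∎

**Encoding pointers.** Let $\ell=\lceil16\log A\rceil$. Two random words in $\{0,1\}^\ell$ have distance less than $\ell/4$ with probability at most $e^{-\ell/8}\le A^{-2}$. So there are $A$ words at pairwise distance at least $\ell/4$. Identify each word with its set of (position, bit) pairs. With $d=2\ell$, this gives sets $B_a\subset[d]$ such that
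$$|B_a\setminus B_{a'}|\ge|B_a|/4\quad(a\ne a').$$
Put $\chi_k(a)=1$ if $k\in B_a$, and $\chi_k(a)=-1$ otherwise.

Each chain has Max states $x_{j,k}$ for $0\le j\le J$ and $k\in[d]$. We omit the chain index. Layer $j$ has *amplitude* $h_j$ if
$$w(x_{j,k})=\bar w_j+\chi_k(\theta_{j+1})h_j\quad\text{for all }k,$$
for some number $\bar w_j$. In that case, the average of $w(x_{j,i})$ over $i\in B_a$ equals $\bar w_j+h_j$ for $a=\theta_{j+1}$. For every other $a$, it is smaller by at least $h_j/2$.

Each chain also has a *readout* state, owned by Max. Its action $a$ moves to $x_{J,i}$ with $i$ uniform in $B_a$. The equilibrium action there is $\theta_{J+1}$, with normalized gap at least $h_J/4$. Below we put $g=128\Delta/H$, so the required normalized gap is $g/64$.

**Proof of Lemma 6.** We build games with gap $\Delta$ whose only Min state is $\bot$. The lemma follows by using $2\Delta$ in place of $\Delta$ and converting to MDPs.

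Let $L_j=\Lambda^{2^{R-j}-1}$. Then $L_0=H/2$, $L_R=1$ and $L_{j-1}=\Lambda L_j^2$. Put $\beta_j=gL_j\le1/4$ for $j\ge0$, and $p_j=1/(2L_{j-1})\in[1/H,1/2]$ for $j\ge1$.

State $x_{0,k}$ tosses a coin of mean $\chi_k(\theta_1)\beta_0$. For $j\ge1$, action $a$ at $x_{j,k}$ does the following:

- with probability $p_j$, it moves to $x_{j-1,i}$ with $i$ uniform in $B_a$;
- with probability $p_j$, it tosses a coin of mean $\chi_k(T_j(a))\beta_j$;
- otherwise it stays.

We show by induction that layer $j$ has amplitude $h_j\ge\beta_j/4$. This holds for $h_0=\gamma\beta_0$. For $j\ge1$ we have $\beta_j\le\beta_{j-1}/32$. So action $\theta_j$ beats every other action at $x_{j,k}$ by at least
$$\gamma p_j(h_{j-1}/2-2\beta_j)\ge\gamma p_j\beta_{j-1}/16\ge g/64.$$
Solving the Bellman equation for this action gives
$$h_j=\frac{\gamma p_j\beta_j}{1-\gamma+2\gamma p_j}\ge\frac{\beta_j}4,$$
since $1-\gamma\le2\gamma p_j$. The readout gap is at least $g/16$.

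Entry $(j,a)$ owns the $d$ pairs $(x_{j,k},a)$. By (4), their divergences are at most $8p_j\beta_j^2=4g^2/\Lambda$. A chain has at most $3Rd$ states, so $\lfloor(S-2)/(3Rd)\rfloor$ chains fit. ∎

**Proof of Theorem 1.** Put $\Gamma=(2H)^{1/(2^R-1)}$ and $\epsilon_i=\frac\Delta8\Gamma^{2^{R-i}-1}$. Then
$$\epsilon_0=H\Delta/4,\qquad\epsilon_R=\Delta/8,\qquad\epsilon_{i-1}/\epsilon_i^2=8\Gamma/\Delta.$$
Start from any policy, and apply Lemma 5 a total of $R$ times with $\iota=\log(800SAH^2R/(\Delta\delta))$. Each round costs $O(SH^2(H+A\Gamma)\iota/\Delta^2)$ samples. The last policy is a $\Delta/8$-guide, so it is $\pi^*$.

For the lower bound, Lemma 4 supplies the first two terms. It also supplies the third if $A<4$ or $\Lambda<32$. Otherwise the third term follows from Lemmas 3 and 6. ∎

## Appendix C: Rounds in TBSG

**Proof of Lemma 7.** Put $\alpha=\xi-\Delta/2$ and consider a Max state $s$. The gap gives
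$$u(s)\le\mathrm{second}_s\,Q^*(s,\cdot)+\xi+\Delta/2\le V^*(s)+\alpha.$$

If $b(s)=\pi^*(s)$, take $z(s)=\min\{u(s),V^*(s)\}$. Then $|z(s)-u(s)|\le\alpha$, and the ordinary action attains the maximum $V^*(s)$.

If $b(s)\ne\pi^*(s)$, then $\mathrm{second}_s\,q(s,\cdot)\ge q(s,\pi^*(s))\ge V^*(s)-\xi$. So $u(s)\ge V^*(s)-\alpha$, and $z(s)=V^*(s)$ has both required properties.

At a Min state, reverse the inequalities and exchange minimum and maximum. In every case $z(s)\in[-\xi,H+\xi]\subset I$. ∎

**Proof of Theorem 2.** We show that, with probability at least $1-\delta$, for all $k\le K$,
$$\|q_k-r-\gamma Pv_k\|\le\Delta/8,\tag{7}$$
$$\|v_k-V^*\|\le k\Delta/4.\tag{8}$$
At $k=1$ these give $\|q_1-Q^*\|\le3\Delta/8<\Delta/2$, so the output is $\pi^*$.

*Proof of (7).* Telescoping gives
$$q_k-r-\gamma Pv_k=\gamma(\widetilde P-P)v_K+\gamma\sum_{l=k+1}^K(\widetilde P_l-P)(v_{l-1}-v_l).$$
The vector $v_K\in[0,H]^S$ is independent of $\widetilde P$. By Hoeffding's inequality, each coordinate of the first term exceeds $\Delta/16$ in absolute value with probability at most $2e^{-\iota}$.

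Let $n=\lceil32K\iota\rceil$. The batch $\widetilde P_l$ is independent of everything used to compute $v_l$ and $v_{l-1}$. Each coordinate of the second term is therefore a sum of at most $Kn$ martingale differences. By clipping, each difference lies conditionally in an interval of length $\Delta/(2n)$. By the Azuma–Hoeffding inequality, the sum exceeds $\Delta/16$ in absolute value with probability at most $2e^{-n/(32K)}\le2e^{-\iota}$.

*Proof of (8).* For $k=K$, the claim is immediate if $K\Delta\ge2H$. Otherwise apply Lemma 2 with no absorbing actions and $\alpha=\rho=K\Delta/8<H/4$.

Now condition on a history in which (7) and (8) hold at some $k\ge2$. Then $\|q_k-Q^*\|\le\xi:=(2k+1)\Delta/8$, and $\Delta/2\le\xi\le H$. By Lemma 7, $V^*$ is the value of an absorbing game with ordinary actions $b(s)$, whose payoffs differ from $u$ by at most
$$\alpha=(2k-3)\Delta/8\ge(k-1)\Delta/8.$$
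This game is fixed before the samples of Step 4 are drawn. Lemma 2 with $\rho=\Delta/8$ gives $\|\hat v-V^*\|\le(k-1)\Delta/4$, except with probability $2Se^{-\iota}$.

Clipping preserves this bound. Indeed, if $\hat v(s)>v_k(s)+\Delta/4$, then
$$V^*(s)-(k-1)\Delta/4\le v_k(s)+\Delta/4=v_{k-1}(s)<\hat v(s).$$
The other case is symmetric. This proves (8). The failure probabilities sum to at most $4SAKe^{-\iota}=\delta$.

*Cost.* The requests in Steps 1 and 2 are fixed in advance. Those in Steps 4 and 6 are determined by $q_k$. So the algorithm uses $K\le R$ rounds.

Step 1 draws samples only if $K=R<2H/\Delta$, and then draws $O(SAH^3\iota/(R\Delta)^2)$. Since $K\le3H/\Delta$, Steps 2 and 6 together draw $O(SAH^2\iota/\Delta^2)$. Step 4 draws $O(SH^3\iota\log(2K)/\Delta^2)$ in total. ∎

**Proof of Lemma 8.** Use the encoding of Appendix B with $J=2R$. Set $h_j=(J+1-j)g$ for $0\le j\le J$, and
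$$\beta_0=\frac{h_0}\gamma,\qquad\beta_j=\frac{1+\gamma+\gamma^2}{\gamma}\,h_j\quad(j\ge1).$$
Every $\beta_j$ is at most $8Rg\le1/4$.

State $x_{0,k}$ tosses a coin of mean $\chi_k(\theta_1)\beta_0$. For $j\ge1$ and $k,i\in[d]$, add a Min state $y_{j,k,i}$ with two deterministic actions: *return* to $x_{j,k}$, or *exit* to $x_{j-1,i}$. Action $a$ at $x_{j,k}$ does the following:

- with probability $\gamma$, it moves to $y_{j,k,i}$ with $i$ uniform in $B_a$;
- with probability $1-\gamma$, it tosses a coin of mean $\chi_k(T_j(a))\beta_j$.

We claim that $w(x_{j,k})=\chi_k(\theta_{j+1})h_j$. This holds in layer 0. By uniqueness of the value, it suffices to check the Bellman equations in each later layer.

At $y_{j,k,i}$, return leads to value $\pm h_j$, and exit leads to value $\chi_i(\theta_j)(h_j+g)$. If $i\in B_{\theta_j}$, Min returns, and $w(y_{j,k,i})=\gamma w(x_{j,k})$. Otherwise Min exits, and $w(y_{j,k,i})\le\gamma w(x_{j,k})-\gamma g$. In both cases the gap is at least $\gamma g$.

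At $x_{j,k}$, action $\theta_j$ reaches only Min states that return. Its value is therefore
$$\chi_k(\theta_{j+1})\big[\gamma(1-\gamma)\beta_j+\gamma^3h_j\big]=\chi_k(\theta_{j+1})h_j.$$
For any other action, at least a quarter of the Min states it reaches exit, and its coin mean differs by at most $2\beta_j$. Its value is thus smaller by at least
$$\frac{\gamma^3g}4-\frac{2\beta_j}H\ge\frac g{32}-\frac{16Rg}H\ge\frac g{64}.$$
This proves the claim and the required gap. The readout gap is at least $h_J/4=g/4$.

Entry $(j,a)$ owns the $d$ pairs $(x_{j,k},a)$. By (4), their divergences are at most $2(16Rg)^2/H=O(R^2\Delta^2/H^3)$. A chain has $d+J(d+d^2)+1\le8Rd^2$ states, so $\lfloor(S-2)/(8Rd^2)\rfloor$ chains fit. ∎

**Proof of Theorem 3.** Lemma 4 supplies the first two terms. It also supplies the third if $A<4$ or $R>H/1024$. Otherwise Lemmas 3 and 8 give
$$N^*_{\rm game}(R)\ge c\cdot\frac S{Rd^2}\cdot\frac{AR}{d^2}\cdot\frac{H^3}{R^2\Delta^2}=\Omega\left(\frac{SAH^3}{R^2\Delta^2\log^4A}\right).\qquad∎$$
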